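# Exponential decay rate of partial autocorrelation coefficients with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takemura showed that the partial autocorrelation coefficients of a short-memory process decay at the same exponential rate as its AR(∞) coefficients. We show how far this extends when some of the intermediate observations are missing. For every real scalar process with absolutely summable AR(∞) and MA(∞) coefficients, the decay exponent under the worst pattern of missing observations lies between $b/2$ and $b$. Here $b$ is the half-width of the largest strip in which the spectral density is analytic and omits $(-\infty,0]$. Both constants are best possible. In the worst case over patterns, Takemura's rate survives $o(n)$ missing observations at lag $n$. For an ARMA process with a multiple dominant MA root, it is lost as soon as any positive proportion may be missing.

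## 1 Introduction

The autocorrelation and the partial autocorrelation at lag $n$ are two members of one family. Each is the partial correlation of $X_0$ and $X_n$ given a set of intermediate observations, which is empty in the first case and complete in the second. For an ARMA model, the exponential decay rate of the first is determined by the AR roots. Takemura [13] gave a short proof that the second decays at the rate of the AR(∞) coefficients, which is determined by the MA roots.

When a record has gaps, the other members of the family appear. One might expect them to decay at least as fast as the slower of the two extremes. This is false. In Bloomfield's model [1] with spectral density proportional to $e^{\tau\cos\lambda}$, both extremes decay faster than any exponential. If every second observation is missing, the decay is only exponential, and it is arbitrarily slow for large $\tau$.

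Our aim is to prove a lower bound on the worst rate for every process in Takemura's class, and to show that it is sharp. Theorem 2.1 determines the worst decay exponent within a factor of two from the argument of the analytically continued spectral density. Theorem 2.2 finds the worst exponent over ARMA models with a given bound on the roots, with the exact asymptotic constant as the order grows. Theorem 2.3 shows how many missing observations Takemura's rate can tolerate.

For complete records much is known. In the theory of orthogonal polynomials, the equality of the two rates is a theorem of Nevai and Totik [9]. It was refined to asymptotic expansions by Simon [11]; see also [5] and [12]. Regular subsampling is known to change the MA part of a model [2], and prediction with finitely many missing values is treated in [7].

For arbitrary patterns, the closest results we know are the upper bounds on inverse matrices of Demko, Moss and Smith [4] and Jaffard [6]; see [10] for a recent use in time series. For an MA($q$) process, [4] guarantees the exponent $q^{-1}\log\{(\sqrt K+1)/(\sqrt K-1)\}$, where $K$ is the ratio of the maximum to the minimum of the spectral density. For $X_t=(1+rB)^q\epsilon_t$ this is exponentially small in $q$, whereas we show that the true exponent is asymptotic to $\pi(1-r^2)/(4rq)$. We borrow two tools. One is the conjugation by exponential weights of Combes and Thomas [3]. The other is an identity for determinantal sampling of Mutný, Dereziński and Krause [8], which lets us compare missing observations with added noise.

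## 2 Main results and their proofs

Throughout, $\{X_t\}_{t\in\mathbb Z}$ is a real, zero-mean, weakly stationary process satisfying the assumptions of [13]:

$$
X_t=\sum_{i\ge1}\pi_iX_{t-i}+\epsilon_t=\epsilon_t+\sum_{i\ge1}\psi_i\epsilon_{t-i},\qquad \sum_{i\ge1}(|\pi_i|+|\psi_i|)<\infty, \tag{1}
$$

where $\{\epsilon_t\}$ is white noise with variance $\sigma^2>0$. Let $\gamma_k=E(X_tX_{t+k})$ and

$$
f(\lambda)=\sum_{k\in\mathbb Z}\gamma_ke^{ik\lambda}.
$$

On the real line $f$ is continuous and $0<f_{\min}\le f\le f_{\max}$. Conversely, by the Wiener–Lévy theorem, (1) holds whenever $\sum|\gamma_k|<\infty$ and $f>0$.

For a finite set $S\subset\mathbb Z$, let $P_S$ be the orthogonal projector onto the span of $\{X_t\}_{t\in S}$. For distinct $s,t\notin S$, let $\rho(s,t\mid S)$ be the correlation of $X_s-P_SX_s$ and $X_t-P_SX_t$. Intervals of time points consist of integers, so the usual partial autocorrelation is $\phi_{nn}=\rho(0,n\mid(0,n))$.

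The *decay exponent* of a bounded sequence $\{x_n\}$ is $-\log\limsup_n|x_n|^{1/n}\in[0,\infty]$. For $0\le\delta\le1$ put

$$
\rho_n(\delta)=\max\bigl\{|\rho(0,n\mid S)| : S\subset(0,n),\ \#((0,n)\setminus S)\le\delta n\bigr\},
$$

and let $\kappa(\delta)$ be the decay exponent of $\{\rho_n(\delta)\}$. The function $\kappa$ is nonincreasing, and $\kappa(1)$ is the exponent for the worst pattern.

Theorem 2.1 of [13] says that $\kappa(0)$ is the decay exponent of $\{\pi_n\}$. Equivalently,

$$
\kappa(0)=\sup\{y\ge0: 1/f\text{ extends analytically to }|\operatorname{Im}\lambda|<y\}. \tag{2}
$$

Indeed, with $\Pi(z)=1-\sum\pi_iz^i$ and $\Psi(z)=1+\sum\psi_iz^i$, we have $\sigma^2/f(\lambda)=\Pi(e^{i\lambda})\Pi(e^{-i\lambda})$ and $\Pi(e^{i\lambda})=\sigma^2\Psi(e^{-i\lambda})/f(\lambda)$. These formulas continue each of $1/f$ and $\Pi$ as far as the other.

We define two more half-widths:

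$$
\begin{aligned}
a&=\sup\{y\ge0: f\text{ is analytic and }\operatorname{Re}f>0\text{ in }|\operatorname{Im}\lambda|<y\},\\
b&=\sup\{y\ge0: f\text{ is analytic and omits }(-\infty,0]\text{ in }|\operatorname{Im}\lambda|<y\}.
\end{aligned}
$$

**Theorem 2.1.** *Assume (1). For every finite $S\subset\mathbb Z$ and all distinct $s,t\notin S$,*

$$
|\rho(s,t\mid S)|\le\frac1{\cosh(a(t-s))}. \tag{3}
$$

*Moreover,*

$$
\frac b2\le a\le\kappa(1)\le b, \tag{4}
$$

*and $\kappa(1)$ is unchanged if $S$ ranges over all finite subsets of $\mathbb Z\setminus\{0,n\}$. These bounds are best possible in the following sense.*

*(i) If $f(\lambda)=e^{\tau\cos\lambda}$ with $\tau>0$, then $\kappa(0)=\infty$, $\kappa(1)=a=\operatorname{arsinh}(\pi/(2\tau))$ and $b=\operatorname{arsinh}(\pi/\tau)$. Hence $\kappa(1)/b\to1/2$ as $\tau\to\infty$.*

*(ii) If $\gamma_k=1/\cosh(ck)$ with $c>0$, then $a=\kappa(1)=b=c$, and (3) is an equality at every lag for $S=\emptyset$.*

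The inequality $\kappa(1)\le b$ is our lower bound on the rate. With a complete record, only singularities of $1/f$ limit the decay. With missing observations, every point at which $f$ is negative limits it too. Note also that (3) and (4) give $\rho_n(1)\le1/\cosh(n\kappa(1)/2)$ for every $n$. In particular, $\kappa(1)=\infty$ only for white noise.

The next theorem concerns ARMA($p,q$) processes $\phi(B)X_t=\theta(B)\epsilon_t$, where $B$ is the backward shift.

**Theorem 2.2.** *Let $0<r<1$ and $m\ge1$. If $p+q\le m$ and all roots of $\phi$ and $\theta$ have absolute value at least $1/r$, then*

$$
\kappa(1)\ge a\ge\operatorname{arsinh}\Bigl(\frac{1-r^2}{2r}\sin\frac\pi{2m}\Bigr). \tag{5}
$$

*For fixed $r$ and $m\to\infty$, both $(1-rB)^mX_t=\epsilon_t$ and $X_t=(1+rB)^m\epsilon_t$ attain this bound asymptotically:*

$$
\kappa(1)\sim\frac{\pi(1-r^2)}{4rm}. \tag{6}
$$

In these two models the autocorrelations and the partial autocorrelations have exponents at least $\log(1/r)$ for all $m$. Thus missing observations cost a factor proportional to the order.

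**Theorem 2.3.** *Under (1), $\kappa(\delta)\to\kappa(0)$ as $\delta\downarrow0$. Suppose further that the process is a causal and invertible ARMA($p,q$) process, that $\theta$ has degree $q\ge1$, and that $\phi$ and $\theta$ have no common root. Let $\mu$ be the largest multiplicity among the roots of $\theta$ of smallest absolute value. Then*

$$
\kappa(\delta)=\kappa(0)-(\mu-1)\,\delta\log(1/\delta)+O(\delta)\qquad(\delta\downarrow0), \tag{7}
$$

*where the implied constant depends on the process.*

Hence, for any sequence $h_n=o(n)$, Takemura's theorem remains true for the largest partial correlation with at most $h_n$ observations missing. If $\mu\ge2$, it fails for $h_n=\delta n$, however small $\delta>0$ is.

We do not obtain an exact formula for $\kappa(1)$ in general. The following example shows that neither $a$ nor $b$ is such a formula.

**Proposition 2.4.** *For $X_t=(1-rB)^2\epsilon_t$ with $0<r<1$, we have $a<\kappa(1)<b$.*

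The proofs rest on five lemmas. For finite $T\subset\mathbb Z$, write $\Gamma_T=(\gamma_{s-t})_{s,t\in T}$ and $Q^T=\Gamma_T^{-1}$. The eigenvalues of $\Gamma_T$ lie in $[f_{\min},f_{\max}]$. For $T=S\cup\{s,t\}$ we therefore have

$$
\rho(s,t\mid S)=-\frac{Q^T_{st}}{\sqrt{Q^T_{ss}Q^T_{tt}}},\qquad f_{\min}|Q^T_{st}|\le|\rho(s,t\mid S)|\le f_{\max}|Q^T_{st}|. \tag{8}
$$

Constants $C$ may change from line to line. They never depend on the lag or on the set of observations.

**Lemma 2.5.** *Inequality (3) holds, and $a\ge b/2$.*

*Proof.* Inequality (3) is trivial if $a=0$. Otherwise let $0<y<a$. Put $T=S\cup\{s,t\}$, $D=\operatorname{diag}(e^{yj})_{j\in T}$ and $A=D\Gamma_TD^{-1}$. For real $x$,

$$
\sum_k\gamma_k\cosh(ky)e^{ikx}=\operatorname{Re}f(x+iy)>0,
$$

so $A+A^\top$ is positive definite. Hence so is

$$
A^{-1}(A+A^\top)(A^{-1})^\top=A^{-1}+(A^{-1})^\top=\bigl(2Q^T_{jk}\cosh(y(j-k))\bigr)_{j,k\in T}.
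$$

Its principal minor on $\{s,t\}$ is positive. By (8), this says that $|\rho(s,t\mid S)|\cosh(y(t-s))<1$. Letting $y\uparrow a$ gives (3).

Next let $0<c<b$. The principal argument of $f$ is harmonic and periodic on $0\le\operatorname{Im}\lambda\le c$. It vanishes on the real line and is at most $\pi$ in absolute value. The maximum principle gives $|\arg f(x+iy)|\le\pi y/c$ for $0\le y\le c$. Since $f(\bar\lambda)=\overline{f(\lambda)}$, it follows that $\operatorname{Re}f>0$ for $|\operatorname{Im}\lambda|<c/2$. Let $c\uparrow b$. ∎

**Lemma 2.6.** *Add to $\{X_t\}$ an uncorrelated white noise of variance $v>0$, and let $\phi^{(v)}_{nn}$ be the partial autocorrelations of the sum. Then $|\phi^{(v)}_{nn}|\le\rho_n(1)$ for every $n\ge1$.*

*Proof.* For a matrix $M$ indexed by $[0,n]$ with principal submatrices $M_T$,

$$
\det(M+vI)=\sum_{T\subset[0,n]}v^{n+1-\#T}\det M_T.
$$

Differentiating with respect to the entries of $M$ at $M=\Gamma_{[0,n]}$ gives the identity of [8, Theorem 1]:

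$$
G:=(\Gamma_{[0,n]}+vI)^{-1}=\sum_Tw_TQ^T,\qquad w_T=\frac{v^{n+1-\#T}\det\Gamma_T}{\det(\Gamma_{[0,n]}+vI)}>0.
$$

Here each $Q^T$ is extended by zeros. We have $|Q^T_{0n}|\le\rho_n(1)(Q^T_{00}Q^T_{nn})^{1/2}$, by (8) if $0,n\in T$ and trivially otherwise. The Cauchy–Schwarz inequality yields

$$
|G_{0n}|\le\rho_n(1)(G_{00}G_{nn})^{1/2}.
$$

By (8) for the noisy process, this is the assertion. ∎

The next lemma controls the effect of observations outside the interval.

**Lemma 2.7.** *For finite $T$ and $s<t$ in $T$,*

$$
|Q^T_{st}|\le\frac1{f_{\min}}\sum_{j,k\in T,\ j\le s,\ k\ge t}|\rho(j,k\mid T\cap(j,k))|. \tag{9}
$$

*Consequently, if $0<c<\kappa(1)$, then $|Q^T_{st}|\le Ce^{-c|t-s|}$ for all finite $T$ and all $s,t\in T$.*

*Proof.* For $s\in T$ let $Y_s=\sum_{j\in T}Q^T_{sj}X_j$. Then $E(Y_sY_t)=Q^T_{st}$ and $\|Y_s\|^2\le1/f_{\min}$. Also $P_UY_s=0$ whenever $U\subset T\setminus\{s\}$. For $j<k$ in $T$, put

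$$
\Delta_{jk}=P_{T\cap[j,k]}-P_{T\cap(j,k]}-P_{T\cap[j,k)}+P_{T\cap(j,k)}.
$$

The sum of $\Delta_{jk}$ over $j\le s$ and $k\ge t$ telescopes to

$$
P_T-P_{T\cap(s,\infty)}-P_{T\cap(-\infty,t)}+P_{T\cap(s,t)}.
$$

Each of the last three projectors annihilates $Y_s$ or $Y_t$. Hence $Q^T_{st}=\sum_{j\le s,\,k\ge t}\langle\Delta_{jk}Y_s,Y_t\rangle$.

Let $e$ and $e'$ be the normalized residuals of $X_j$ and $X_k$ given $T\cap(j,k)$. Then $\Delta_{jk}$ is the projector onto the span of $e$ and $e'$, minus the projectors onto $e$ and onto $e'$. On that span it has eigenvectors $e\pm e'$ with eigenvalues $\mp\langle e,e'\rangle$. Thus $\|\Delta_{jk}\|=|\rho(j,k\mid T\cap(j,k))|$, which proves (9).

At most $\ell-(t-s)+1$ pairs in (9) have $k-j=\ell$. This gives the last assertion. ∎

**Lemma 2.8.** *Let $1\le k<N$, $\omega=e^{2\pi i/N}$ and $V=(\omega^{sj})_{0\le s<k,\,0\le j<N}$. Let $V_J$ consist of the columns of $V$ indexed by $J$, and put*

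$$
d(\lambda)=\sum_{\#J=k}|\det V_J|^2\prod_{j\in J}f(\lambda+2\pi j/N).
$$

*Suppose that $f$ is analytic in $|\operatorname{Im}\lambda|<y_1$ and that $d$ has a zero with imaginary part $y\in(0,y_1)$. Then $\kappa(1)\le y$.*

*Proof.* Let $\lambda$ be the zero. By the Cauchy–Binet formula, $d(\lambda)=\det F$, where

$$
F=V\operatorname{diag}\bigl(f(\lambda+2\pi j/N)\bigr)V^*.
$$

Take a nonzero vector $w$ with $Fw=0$. Extend it to an $N$-periodic sequence that vanishes outside $T=[0,k-1]+N\mathbb Z$, and put $x_t=w_te^{i\lambda t}$. Expanding $w$ in its finite Fourier series, we obtain

$$
\sum_t\gamma_{s-t}x_t=N^{-1}e^{i\lambda s}(Fw)_{s\bmod N}=0\qquad(s\in T).
$$

Therefore, with $U=T\cap[-R,R]$,

$$
x_s=-\sum_{j\in U}\sum_{|t|>R}Q^U_{sj}\gamma_{j-t}x_t\qquad(s\in U).
$$

Suppose $\kappa(1)>y$, and choose $c$ with $y<c<\min(\kappa(1),y_1)$. Then $|\gamma_j|\le Ce^{-c|j|}$, and Lemma 2.7 gives

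$$
|x_s|\le C\sum_{|t|>R}(1+|s-t|)e^{-c|s-t|+y|t|}.
$$

The right-hand side tends to zero as $R\to\infty$. Thus $x=0$, a contradiction. ∎

For the last lemma we need a determinant formula. Let $0=t_0<t_1<\dots<t_{h+1}=n$ and $M=\{t_1,\dots,t_h\}$, and let $U\supset[0,n]$ be finite. The matrix $Q^{U\setminus M}$ is the Schur complement of the block $Q^U_{MM}$ in $Q^U$. Hence $|Q^{U\setminus M}_{0n}|=|\det E|/\det Q^U_{MM}$, where $E=(Q^U_{t_i,t_{j+1}})_{i,j=0}^h$. It follows that

$$
f_{\min}^h|\det E|\le|Q^{U\setminus M}_{0n}|\le f_{\max}^h|\det E|. \tag{10}
$$

**Lemma 2.9.** *Suppose $|\phi_{nn}|\le Cn^\nu e^{-cn}$ with $c>0$ and $\nu\ge0$. Then $\kappa(\delta)\ge c-\nu\delta\log(1/\delta)-O(\delta)$ as $\delta\downarrow0$.*

*Proof.* Take $U=[0,n]$. By (9), $|Q^U_{st}|\le C(1+|t-s|)^\nu e^{-c|t-s|}$. Let $0<\delta<\min(1,c/2)$ and put

$$
\tilde E_{ij}=E_{ij}\,e^{(c-\delta)(t_{j+1}-t_i)}\,e^{-c(j-i)/2}.
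$$

Then $\det\tilde E=e^{(c-\delta)n}\det E$. Write $\ell=|t_{j+1}-t_i|$. The constants below do not depend on $\delta$. If $j\ge i$, then

$$
|\tilde E_{ij}|\le C(1+\ell)^\nu e^{-\delta\ell}e^{-c(j-i)/2}\le C\delta^{-\nu}e^{-c(j-i)/2}.
$$

If $j<i$, then $\ell\ge i-j-1$, and so

$$
|\tilde E_{ij}|\le C(1+\ell)^\nu e^{-3c\ell/2}e^{c(i-j)/2}\le Ce^{-c(i-j)/2}.
$$

Every absolute row sum of $\tilde E$ is therefore at most $C\delta^{-\nu}$, and $|\det\tilde E|\le(C\delta^{-\nu})^{h+1}$. For $h\le\delta n$, (8) and (10) now give

$$
\rho_n(\delta)\le(C\delta^{-\nu})^{\delta n+1}e^{-(c-\delta)n}.
$$

Taking $n$-th roots completes the proof. ∎

We now prove the results in the order in which they were stated.

*Proof of Theorem 2.1.* Lemma 2.5 gives (3) and $b/2\le a\le\kappa(1)$. The assertion about arbitrary finite sets follows from Lemma 2.7 and (8).

To prove $\kappa(1)\le b$, let $0<c<\kappa(1)$. Since $|\gamma_n|\le\gamma_0\rho_n(1)$, the function $f$ is analytic in $|\operatorname{Im}\lambda|<c$. Let $v\ge0$. The process corresponding to $f+v$ satisfies (1). Its partial autocorrelations are bounded by $\rho_n(1)$, by Lemma 2.6 if $v>0$ and by definition if $v=0$. By (2) for this process, $1/(f+v)$ extends analytically to the same strip. Hence $f+v$ has no zero there. Since $v\ge0$ was arbitrary, $c\le b$. This proves (4).

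In example (i), $1/f$ is entire, so $\kappa(0)=\infty$. The continuous argument of $f(x+iy)$ is $-\tau\sin x\sinh y$, which gives the values of $a$ and $b$. For $k=1$ and $N=2$ we have $d(\lambda)=2\cosh(\tau\cos\lambda)$, and this vanishes at $\lambda=\pi/2+ia$. Lemma 2.8 gives $\kappa(1)\le a$.

In example (ii), the Poisson summation formula gives

$$
f(\lambda)=\frac\pi c\sum_{j\in\mathbb Z}\frac1{\cosh(\pi(\lambda+2\pi j)/(2c))}.
$$

Every term has positive real part for $|\operatorname{Im}\lambda|<c$. Thus (1) holds and $a\ge c$. Since $\gamma_k\sim2e^{-ck}$, we also have $b\le c$. The equality in (3) for $S=\emptyset$ is immediate. ∎

*Proof of Theorem 2.2.* Up to a positive constant, $f$ is a product of at most $m$ factors $(\cosh u-\cos(\lambda+\alpha))^{\pm1}$. Here $\alpha$ is real and $u\ge\log(1/r)$, so that $\sinh u\ge(1-r^2)/(2r)$. For $|y|<u$, the number $z=\cosh u-\cos(x+iy)$ has positive real part. Direct expansion gives

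$$
\operatorname{Im}z=\sin x\sinh y,\qquad |z|^2=\sin^2x\,\sinh^2u+(\cosh y-\cos x\cosh u)^2.
$$

Hence

$$
|\sin\arg z|\le\frac{\sinh|y|}{\sinh u}. \tag{11}
$$

For $y\ne0$, equality holds exactly when $\cos x=\cosh y/\cosh u$. If $|y|$ is less than the right-hand side of (5), each factor therefore has argument less than $\pi/(2m)$ in absolute value. This proves (5).

For the two models in (6) we may take $f=e^{mg}$, where

$$
g(\lambda)=-\log(1-2r\cos\lambda+r^2)\quad\text{or}\quad g(\lambda)=\log(1+2r\cos\lambda+r^2).
$$

In both cases $g$ is even and analytic near the real line, $g'<0$ on $(0,\pi)$, and $\max|g'|=2r/(1-r^2)$.

Fix $1\le k<N$. Put $x=\pi k/N$ and $\lambda_j=-x+2\pi j/N$ for $0\le j<N$. Then $g(\lambda_j)$ exceeds $g(x)$ for $0<j<k$, equals $g(x)$ for $j=0,k$, and is less than $g(x)$ for $j>k$. Among sets $J$ of size $k$, the sum $\sum_{j\in J}g(\lambda_j)$ therefore attains its maximum $g_*$ exactly at $J=[0,k-1]$ and $J=[1,k]$. These two sets have the same Vandermonde weight $W=|\det V_J|^2>0$. Since $g'$ is odd, $\sum_{0<j<k}g'(\lambda_j)=0$. Consequently, as $m\to\infty$,

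$$
W^{-1}e^{-mg_*}\,d(-x+\zeta/m)\longrightarrow2\cosh(\zeta g'(x))
$$

locally uniformly in $\zeta\in\mathbb C$. By Hurwitz's theorem, the left-hand side has zeros $\zeta_m\to i\pi/(2|g'(x)|)$. Lemma 2.8 gives

$$
\limsup_{m\to\infty}m\kappa(1)\le\frac\pi{2|g'(x)|}.
$$

The points $x=\pi k/N$ are dense in $(0,\pi)$, so the upper limit is at most $\pi(1-r^2)/(4r)$. Together with (5), this proves (6). ∎

*Proof of Theorem 2.3.* The first assertion is trivial if $\kappa(0)=0$. Otherwise it follows from Lemma 2.9 with $\nu=0$ and any $c\in(0,\kappa(0))$.

In the ARMA case put $c=\kappa(0)$ and $\nu=\mu-1$. By partial fractions, $|\pi_n|\le Cn^\nu e^{-cn}$. The proof of Lemma 2.2 of [13] shows that

$$
|\phi_{nn}|\le|\pi_n|+(\gamma_0/\sigma^2)^{1/2}\sum_{j>n}|\pi_j|.
$$

Thus Lemma 2.9 applies and gives the inequality $\ge$ in (7). If $\nu=0$, the reverse inequality follows from $\kappa(\delta)\le\kappa(0)$. Assume from now on that $\nu\ge1$.

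Let $\eta_k=\eta_{-k}$ be the Fourier coefficients of $1/f$. Since $\phi$ and $\theta$ have no common root, partial fractions give

$$
\eta_k=k^\nu e^{-ck}\Bigl(\sum_lc_le^{i\alpha_lk}+O(1/k)\Bigr)\qquad(k\to\infty).
$$

The sum has between $1$ and $q$ terms, with $c_l\neq0$ and with the $\alpha_l$ distinct modulo $2\pi$. By the invertibility of the Vandermonde matrix, its largest absolute value over any $q$ consecutive integers is bounded away from zero. For small $\delta$ we can therefore choose an integer $L$ with

$$
1/\delta<L\le1/\delta+q,\qquad|\eta_L|\ge c_0L^\nu e^{-cL}, \tag{12}
$$

where $c_0>0$ does not depend on $\delta$.

In (10) take $t_i=iL$, $n=(h+1)L$ and $U=[-R,R]$ with $R\ge n$. The operator $(\gamma_{s-t})$ on $\ell^2(\mathbb Z)$ is bounded, positive and invertible, so the inverses of its finite sections converge strongly to its inverse $(\eta_{s-t})$. Thus $E$ converges, as $R\to\infty$, to

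$$
E^\infty=(\eta_{(j-i+1)L})_{i,j=0}^h.
$$

Consider the matrix with entries $\eta_L^{-1}E^\infty_{ij}(e^{cL}/\sqrt L)^{j-i}$. It is similar to $\eta_L^{-1}E^\infty$ and has unit diagonal. By (12), its other entries are bounded in absolute value, with $C$ independent of $L$, by

$$
\begin{cases}
C(k+1)^\nu L^{-k/2}, & j-i=k\ge1,\\
CL^{1/2-\nu}, & j-i=-1,\\
Ck^\nu L^{(k+1)/2}e^{-2ckL}, & j-i=-1-k,\ k\ge1.
\end{cases}
$$

The sum of these bounds over all diagonals tends to zero as $L\to\infty$. For small $\delta$, Gershgorin's theorem then shows that all eigenvalues have absolute value at least $1/2$, for every $h$. By (10),

$$
\liminf_{R\to\infty}|Q^{U\setminus M}_{0n}|\ge f_{\min}^h(|\eta_L|/2)^{h+1}. \tag{13}
$$

Now apply (9) to $T=U\setminus M$, $s=0$ and $t=n$. Each interval $(j,k)$ in that sum has exactly $h<\delta n\le\delta(k-j)$ missing points. For small $\delta$ we know that $\kappa(\delta)>0$. For any $0<c'<\kappa(\delta)$ we get

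$$
|Q^{U\setminus M}_{0n}|\le\frac1{f_{\min}}\sum_{\ell\ge n}(\ell-n+1)\rho_\ell(\delta)\le C'e^{-c'(h+1)L},
$$

with $C'$ independent of $R$ and $h$. Compare this with (13), let $h\to\infty$, and then let $c'\uparrow\kappa(\delta)$. By (12),

$$
\kappa(\delta)\le-\frac1L\log\frac{f_{\min}|\eta_L|}2\le c-\nu\frac{\log L}L+O(1/L)=c-\nu\delta\log(1/\delta)+O(\delta).
$$

This proves (7). ∎

*Proof of Proposition 2.4.* Put $u=\log(1/r)$, so that $f$ is a positive multiple of $(\cosh u-\cos\lambda)^2$. The expression in parentheses has positive real part for $|\operatorname{Im}\lambda|<u$ and vanishes at $iu$. Hence $b=u=\kappa(0)$, and Theorem 2.3 with $\mu=2$ gives $\kappa(1)<b$.

By (11), $\sinh a=(\sinh u)/\sqrt2$. Moreover, $\operatorname{Re}f(x+ia)\ge0$, with equality on $[-\pi,\pi]$ only at $x=\pm x_0$, where $\cos x_0=\cosh a/\cosh u$. Note that $0<x_0<\pi/2$ and that $f(\pm x_0+ia)=\pm i\beta$ for a real $\beta\ne0$.

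Let $A$ be the operator on $\ell^2(\mathbb Z)$ with matrix $(\gamma_{s-t}e^{a(s-t)})$. It multiplies the component of frequency $x$ by $f(x+ia)$. We claim that the inverses of its finite principal submatrices $A_T$ are uniformly bounded in norm.

Suppose not. Then there is a sequence of finite sets $T$ and real unit vectors $\xi$ supported on $T$ such that $\|A_T\xi\|\to0$. Along this sequence, the pointwise product $\xi\cdot A\xi$ tends to zero in $\ell^1$. In particular,

$$
\langle\xi,A\xi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}f(x+ia)\,|\hat\xi(x)|^2\,dx\longrightarrow0,
$$

where $\hat\xi(x)=\sum_t\xi_te^{-itx}$. Hence the mass of $|\hat\xi|^2$ concentrates at $\pm x_0$.

Fix a closed interval $J\subset(0,\pi/2)$ with $x_0$ in its interior, and let $\zeta$ be the part of $\xi$ with frequencies in $J$. Then, in $\ell^2$,

$$
\xi=\zeta+\bar\zeta+o(1),\qquad A\xi=i\beta(\zeta-\bar\zeta)+o(1).
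$$

Multiplying pointwise, we find that $\zeta^2-\bar\zeta^2\to0$ in $\ell^1$. The frequencies of $\zeta^2$ and $\bar\zeta^2$ lie in the disjoint closed arcs $2J$ and $-2J$. A smooth Fourier multiplier equal to one on the first arc and zero on the second is bounded on $\ell^1$. Applying it gives $\|\zeta\|_2^2=\|\zeta^2\|_1\to0$. This contradicts $\|\xi\|=1$ and proves the claim.

Since $A$ is banded, replacing $a$ by $a+\varepsilon$ changes it by $O(\varepsilon)$ in norm. For some $\varepsilon>0$, the inverses of the finite principal submatrices therefore remain uniformly bounded. Their entries are $Q^T_{st}e^{(a+\varepsilon)(s-t)}$. By (8), $\kappa(1)\ge a+\varepsilon$. ∎
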